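# THE PRICE OF AN UNKNOWN ERROR DENSITY WITH BOUNDEDLY MANY MODES: MINIMAX RATES UP TO LOGARITHMS, WITH APPLICATIONS TO ADDITIVE MULTIPLE-INDEX AND HETEROSCEDASTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Regression by an estimated likelihood aims at the accuracy that would be available if the error density were known. We determine, up to logarithmic factors, how much of this accuracy can be attained when the errors are independent of the covariates and their density has a bounded number of modes. No symmetry, smoothness or moment condition is imposed. Accuracy is measured by the squared Hellinger distance between translates of the true density. For $n$ observations and a regression class of Vapnik–Chervonenkis complexity $D$, we construct an estimator with rate $D/n+D^{1/2}n^{-5/6}$. We prove a matching lower bound for classes that include Gaussian-design linear regression and spline regression. For these classes, an unknown density costs only logarithmic factors when $D$ is at least of order $n^{1/3}$, and a polynomial factor when $D$ is polynomially smaller. If the density is convex or concave on each of $k\le n^{1/3}$ intervals, the rate is $\{D+(Dk)^{1/2}\}/n$. For symmetric unimodal errors, analogous bounds hold under arbitrary heteroscedasticity, in terms of the error density pooled over the region where the fit is wrong. We apply the results to additive multiple-index models and to a design with vanishing variance. The estimator is defined by exhaustive search, and no fast algorithm is claimed.

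*Keywords and phrases:* Adaptive estimation, estimated likelihood, Hellinger modulus, heteroscedasticity, additive multiple-index model.

**1. Introduction.** Cohort studies often relate an outcome to a few features extracted from many covariates, and the distribution of the regression error is rarely known. In their analysis of cholesterol levels, Wen et al. (2025) fitted an additive multiple-index model by maximizing a kernel estimate of the residual likelihood. Their simulations show large gains over least squares for bimodal errors. They also show large gains for heteroscedastic errors whose standard deviation vanishes on a hyperplane. That design lies outside their assumptions, and its pooled error density is unbounded. These findings raise a basic question: how much of the accuracy available with a known error density can be recovered from the data?

The classical answer is that nothing is lost. For a fixed density with finite Fisher information, the known-density efficiency bound is attained for the center of symmetry (Stone, 1975) and for regression slopes (Bickel, 1982). Kernel likelihoods (Yuan and De Gooijer, 2007) and data-driven convex losses (Feng et al., 2024) pursue the same goal. These results are asymptotic for a fixed regular density. They do not describe densities with jumps or spikes, for which a likelihood improves on least squares by powers of $n$. Under heteroscedasticity, the related minimum error entropy method can even be inconsistent (Fan et al., 2016).

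Finite-sample results are more recent. For a known unimodal density, $\rho$-estimators have squared Hellinger risk of order $D/n$ up to a logarithm (Baraud et al., 2017; Baraud and Birgé, 2018). When the density is estimated jointly, its own risk is added. For monotone densities that risk is of order $n^{-2/3}$ (Birgé, 1987).

For a single location parameter, Gupta et al. (2023) attained a smoothed Fisher information bound, and Kao et al. (2024) adapted to compactly supported errors. Unknown unequal variances were treated by Devroye et al. (2023) and Compton and Valiant (2024). The closest work is Compton and Valiant (2025). For mixtures of $k$ centered symmetric log-concave densities, they attained the known-density location rate with a loss of a factor $k$, up to logarithms, in sample size. Using random step densities, they also showed that a polynomial loss is unavoidable over all symmetric unimodal densities.

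We determine the exponent of this loss, and we do so for regression. Up to logarithms, $n$ observations with an unknown density having boundedly many modes are worth, in the worst case,
$$
\min\big(n,\;D^{1/2}n^{5/6}\big)
$$
observations with a known density. The additional risk $D^{1/2}n^{-5/6}$ is the geometric mean of the regression rate $D/n$ and the density estimation rate $n^{-2/3}$. For location, our results give the exponent $5/6$ over symmetric unimodal densities. They also reduce the factor $k$ for log-concave mixtures to $\min(k,n^{1/3})^{1/2}$, which is optimal up to logarithms.

Two ideas drive the proofs. For the upper bound, one half of the sample finds a set of residual values whose probability changes under a *large* shift. Some translate of that set must then respond to a *small* shift, and the other half tests all translates at little cost. The comparison of square-root counts follows Compton and Valiant (2025), and the pairwise criterion is in the spirit of $\rho$-estimation. For the lower bound, we use the fact that the Fisher information in a problem with a random symmetric error density is the mean Fisher information of the Bayes estimate of that density.

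Section 2 describes the models, and Section 3 defines the estimator. Section 4 states the main results, Section 5 gives two applications, and Section 6 discusses their scope. All proofs are in the Supplementary Material, which follows Section 6.

**2. Model.** Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent with law $P$, where $n\ge20$. Write $P_X$ for the covariate law and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. A *working law* $P^*$ has covariate law $P_X$ and satisfies
$$
Y=m^*(X)+\varepsilon ,\tag{1}
$$
where the conditional density $f_x$ of $\varepsilon$ follows one of two models. The statistician specifies which model is used. We allow $P\ne P^*$, which accounts for approximation error.

*Model I (independent errors).* Here $f_x=f$, and $f$ is monotone on each of $M$ intervals that partition $\mathbb R$. The *shape number* $k$ is the least size of a partition into intervals on each of which $f$ is convex or concave. Jumps between intervals are allowed.

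*Model II (heteroscedastic errors).* Each $f_x$ is symmetric about zero and nonincreasing on $(0,\infty)$. The dependence on $x$ is arbitrary. The shape number is the least $k\ge1$ such that every $f_x$ is a mixture of centered normal densities and $k$ fixed symmetric log-concave densities. The weights and the normal variances may depend on $x$.

In both models $k=\infty$ is allowed. Put $k_*=\min(k,n^{1/3})$.

The regression function $m^*$ belongs to one of the nested classes $\mathcal M_1\subset\dots\subset\mathcal M_n$. Some may be empty, and a single class is a special case. Let $D(m)$ be the least $D$ with $m\in\mathcal M_D$. In Model II we may also specify a class $\mathcal S$ of covariate regions containing the whole space. In Model I, $\mathcal S$ consists of the whole space only. We assume the usual measurability of suprema and selections, and the following condition.

**(C1)** If $\mathcal M_D$ is nonempty, then $\mathcal S$ has Vapnik–Chervonenkis (VC) dimension at most $D$. So does the class of sets
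$$
\{(x_1,x_2,c):\ c_1m(x_1)+c_2m(x_2)+c_3m'(x_1)+c_4m'(x_2)+c_5a+c_6h+c_7\ge0\},
$$
indexed by $m,m'\in\mathcal M_D$ and $a,h\in\mathbb R$.

**Remark 1.** A linear space of dimension $p$ satisfies (C1) with $D=2p+3$. Now consider $\sum_{j\le d}\psi_j(\Omega_j^{\mathrm T}x)$, with splines $\psi_j$ of fixed order and fixed knots, and $W$ parameters in total. This class satisfies (C1) with $D=O(W\log W)$. As in Bartlett et al. (1998), one counts first the positions of the indices relative to the knots and then the signs of the resulting polynomials. This gives at most $(CNW)^{CW}$ patterns on $N$ points.

For a nonnegative integrable function $f$, define
$$
\mathfrak h_f(\delta)=\int\{\sqrt{f(s)}-\sqrt{f(s+\delta)}\}^2ds .
$$
The triangle inequality gives $\mathfrak h_f(j\delta)\le j^2\mathfrak h_f(\delta)$ for integers $j\ge1$. For a known density $f$, detecting a shift $\delta$ takes about $1/\mathfrak h_f(\delta)$ observations. For example, $\mathfrak h_f(\delta)\asymp\delta^2$ for normal errors and $\mathfrak h_f(\delta)\asymp\delta$ for uniform or exponential errors. We measure an estimation error $\Delta(x)$ by
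$$
\mathcal L_f(\Delta)=\sup_{\delta>0}P_X(|\Delta|\ge\delta)\,\mathfrak h_f(\delta).\tag{2}
$$
Let $\omega_f(r)=\sup\{\delta:\mathfrak h_f(t)\le r\text{ for all }0\le t\le\delta\}$. If $\mathcal L_f(\Delta)\le r$, then $|\Delta|\le\omega_f(r/\pi)$ outside a covariate set of probability at most $\pi$. Thus a bound on (2) gives an ordinary error bound for each density.

**3. Estimation Procedure.**

3.1. *Comparing two regression functions.* Let $m'$ be a candidate and $m$ a competitor, and put $\Delta=m'-m$. In Model I, a *unit* is a pair of observations, with covariate $x=(x_1,x_2)$. Define
$$
T=\Delta(x_2)-\Delta(x_1),\qquad U=y_1-m(x_1),\qquad U'=y_2-m(x_2)-T .
$$
In Model II, a unit is one observation, and
$$
T=2\Delta(x),\qquad U=m(x)-y,\qquad U'=y-m(x)-T .
$$
Under $P^*$, substitution in (1) gives two properties.

- **(P1)** If $m'=m^*$, then $U$ and $U'$ have the same conditional law given $x$.
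- **(P2)** If $m=m^*$, then $U$ and $U'+T$ each have conditional density $f_x$.

Divide the data into disjoint units, and split these into a training half and a testing half. Each half has at least $n/5$ units.

3.2. *Learning the informative residual values.* A *configuration* consists of $m,m'$, a region $S\in\mathcal S$, an interval $\mathcal T$, and numbers $a$ and $h\ne0$. It defines
$$
A=\{x\in S:T\in\mathcal T\},\qquad B_j=a+h[j,j+1),\qquad B_J=\bigcup_{j\in J}B_j .
$$
Let $q(J)$ be the fraction of training units with $x\in A$ and $U\in B_J$. For $1\le L\le N\le n$ and $1\le\ell\le n$, let $\widehat J_{N,L,\ell}$ maximize
$$
\sqrt{q(J)}-\sqrt{q(J+L)}\tag{3}
$$
over unions $J\subset\{0,\dots,N-L\}$ of at most $\ell$ integer intervals. Ties are broken by a fixed rule. The *admissible* sets for the configuration are $\{0\}$ and all translates $\widehat J_{N,L,\ell}+t$ with $0\le t<L$.

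3.3. *The estimator.* For admissible $J$ and $i\in\{0,\dots,n\}$, consider the events
$$
E=\{x\in A,\ U-iT\in B_J\},\qquad E'=\{x\in A,\ U'-iT\in B_J\}.
$$
Let $\mathbb P_2$ be the empirical law of the testing units. Define $\mathcal D(m,m')$ as the maximum of $|\sqrt{\mathbb P_2(E)}-\sqrt{\mathbb P_2(E')}|$ over all these events for the pair $(m,m')$. Put $\tau(m)=C_1\{D(m)\log n/n\}^{1/2}$, where $C_1$ is a sufficiently large absolute constant. The estimator is
$$
\widehat m\in\operatorname*{argmin}_{m'\in\mathcal M_n}\Big[\,2\tau(m')+\max_{m\in\mathcal M_n}\{\mathcal D(m,m')-\tau(m)\}\Big].\tag{4}
$$
The criterion takes finitely many values, so the minimum is attained. It requires no bandwidth and no knowledge of $M$, $k$ or the error scale.

**4. Theoretical Properties.** For a working law $P^*$, put
$$
\eta^2=\frac{D(m^*)}n+H^2(P,P^*),\qquad r=\eta^2+\eta\,(k_*/n)^{1/2}.
$$
When $P=P^*$ and $D(m^*)=D$,
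$$
r=\frac{D+(Dk_*)^{1/2}}n\le\frac Dn+\frac{D^{1/2}}{n^{5/6}}.\tag{5}
$$

**Theorem 1.** *Assume (C1) and use Model I. With probability at least $1-1/n$, every working law satisfies*
$$
\mathcal L_f(\widehat m-m^*-c)\le C_M(\log n)^5\,r ,
$$
*where $c$ is a $P_X$-median of $\widehat m-m^*$ and $C_M$ depends only on $M$.*

The constant $c$ is needed because the intercept is not identified in Model I. For Model II, let $f_A=\int_Af_x\,dP_X(x)$ be the unnormalized error density pooled over $A$.

**Theorem 2.** *Assume (C1) and use Model II. With probability at least $1-1/n$, every working law satisfies*
$$
\mathfrak h_{f_A}(\delta)\le C(\log n)^5\,r,\qquad A=\{x\in S:\ \sigma(\widehat m-m^*)(x)\ge\delta\},
$$
*simultaneously for all $\delta>0$, $S\in\mathcal S$ and $\sigma=\pm1$. The constant $C$ is absolute. In particular, if $f_x=f$, then $\mathcal L_f(\widehat m-m^*)\le2C(\log n)^5r$.*

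For the lower bounds, let $g_1,\dots,g_D$ be functions satisfying the following condition.

**(C2)** For each $l$, $Eg_l^2(X)\le1/D$. There is $c_0\in(0,1)$ such that
$$
P_X\Big(\Big|\sum_l(v_l-v_l')g_l-c\Big|\ge c_0\Big)\ge c_0
$$
for all $c\in\mathbb R$ and all $v,v'\in\{0,1\}^D$ that differ in at least $D/8$ coordinates.

One example is $g_l(x)=x_l/\sqrt D$ with standard normal $X$. Another consists of disjointly supported bumps, such as B-splines, with $0\le g_l\le1$, $P_X(g_l\ne0)\le1/(2D)$ and $P_X(g_l\ge1/2)\gtrsim1/D$.

Consider errors independent of $X$. We say that an estimator $\widetilde m$ *fails at $\delta$* on a family of densities if, for some $f$ in the family and some regression function $m_v=\delta\sum_lv_lg_l$, with probability at least $1/8$,
$$
\inf_cP_X(|\widetilde m-m_v-c|\ge c_0\delta/2)\ge c_0/2 .\tag{6}
$$

**Theorem 3.** *Assume (C2) and $1\le D\le n$.*

*(i) For each integer $1\le k\le n^{1/3}$, there is a family $\mathcal F_k$ of symmetric unimodal densities on which every estimator fails at $\delta=c_1(Dk^3)^{1/2}/n$, where $c_1>0$ is absolute. Each $f\in\mathcal F_k$ has shape number at most $2k+3$ in both models, and $\mathfrak h_f(t)\ge t/(256k)$ for $0\le t\le1$.*

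*(ii) For standard normal errors, every estimator fails at $\delta=(D/n)^{1/2}$.*

*(iii) Suppose also that $|g_l|\le1$ and $P_X(g_l\ne0)\le1/D$. For any single density $f$, every estimator fails at each $0<\delta<\omega_f\{D/(4n)\}$, even if it knows $f$.*

*If (C2) holds only for $c=0$, the conclusions hold with $c=0$ in (6). This covers location estimation, where $D=1$ and $g_1=1$.*

Parts (i) and (ii) give losses of order at least $(Dk)^{1/2}/n$ and $D/n$. Consider a $D$-dimensional linear space containing the $g_l$, with the loss (2) minimized over the intercept. Up to a factor $(\log n)^5$, the minimax rate is then

- $D/n+D^{1/2}n^{-5/6}$ over Model I, for each fixed $M\ge2$;
- $\{D+(Dk_*)^{1/2}\}/n$ over the subclass with shape number at most $k$, for $k\ge5$.

The lower bounds use symmetric unimodal errors, so Theorem 2 is sharp in the same sense.

**Remark 2.** For $k\asymp n^{1/3}$, part (i) says that no estimator improves on the least squares rate $(D/n)^{1/2}$ over $\mathcal F_k$. With $f\in\mathcal F_k$ known, a loss of order $D/n$ corresponds to an error of order $Dn^{-2/3}$. The ratio is $n^{1/6}/D^{1/2}$. On the other hand, suppose $D\ge k_*$ and the linear space contains bumps as in (iii). Then (4) matches the known-density lower bound for each individual $f$, up to constants and a polylogarithmic factor in sample size.

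**5. Applications.**

5.1. *Additive multiple-index models.* Let $X$ lie in the unit ball of $\mathbb R^q$, and let
$$
Y=m_0(X)+\varepsilon,\qquad m_0(x)=\sum_{j=1}^d\psi_j(\Omega_j^{\mathrm T}x),\qquad\|\Omega_j\|\le1 .
$$
Here $d$ and $q$ are fixed, and each $\psi_j$ is Hölder smooth of order $s$ on $[-1,1]$. Use the classes of Remark 1, with dyadic knots and splines of fixed order greater than $s$.

**Corollary 1.** *Suppose $\varepsilon$ follows Model I with a fixed density of finite shape number, and $\mathfrak h_f(t)\asymp t^\gamma$ on $(0,1]$. Put $\rho_n=(\log n)^{6/\gamma}n^{-s/(s\gamma+1)}$. For large $n$, with probability at least $1-1/n$, there is $c$ such that*
$$
P_X(|\widehat m-m_0-c|\ge t\rho_n)\le Ct^{-\gamma}\qquad(1\le t\le1/\rho_n),
$$
*where $C$ does not depend on $n$ or $t$.*

The estimator uses neither $s$ nor $\gamma$. Up to logarithms, it has rate $n^{-s/(2s+1)}$ for a bimodal normal mixture and rate $n^{-s/(s+1)}$ for exponential errors.

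5.2. *Variance vanishing on a hyperplane.* The next model is a linear version of Setting III in Wen et al. (2025).

**Corollary 2.** *Let $Y=\theta^{\mathrm T}X+|w^{\mathrm T}X|\,\xi$, where $X\sim N(0,I_p)$ and $\xi\sim N(0,1)$ are independent, $p$ is fixed and $\|w\|=1$. Apply (4) in Model II to the linear class. For large $n$, with probability at least $1-1/n$,*
$$
\|\widehat\theta-\theta\|\le C\frac{(\log n)^3}{\sqrt n},\qquad
\|(I-ww^{\mathrm T})(\widehat\theta-\theta)\|\le C\frac{(\log n)^6}{n}.
$$

Thus the heteroscedasticity permits a polynomial gain over least squares in $p-1$ directions, without knowledge of $w$ or a variance model.

**6. Discussion.** For errors with boundedly many modes, the cost of an unknown density depends on the complexity of the regression. In the worst case the cost is polynomial for small models. It reduces to logarithmic factors once the model has about $n^{1/3}$ parameters, or as many parameters as the density has convex and concave pieces.

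The results have several limits. The logarithmic factors are not optimized, and (4) is not a practical algorithm. We do not claim that the kernel likelihood estimator attains these rates. The features are treated as observed, so the effect of estimating factors from the same sample is not covered. Finally, Theorem 2 is expressed through pooled densities. It does not compete with an oracle that knows every individual variance.

## SUPPLEMENTARY MATERIAL

Throughout, $C$ denotes an absolute constant that may change between occurrences. For a sequence $(p_j)$, write $p(J)=\sum_{j\in J}p_j$.

**S1: Lemmas**

Form $T$ from $(m,m')=(m^*,\widehat m)$. For $A=\{x\in S:T\in\mathcal T\}$, define
$$
\nu_i(B)=E\Big\{1_A(x)\int_{B+iT}f_x\Big\}.
$$
The expectation is over the covariate of a new unit.

**Lemma 1.** *Put $\alpha=C_2\eta(\log n)^{1/2}$ and $\beta=C_2(\log n/n)^{1/2}$ for a large absolute constant $C_2$. With probability at least $1-1/n$, the following hold for all working laws, all $S$ and all $\mathcal T$.*

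*(a) For every bounded interval $B$ and $0\le i\le n$, we have $|\sqrt{\nu_i(B)}-\sqrt{\nu_{i+1}(B)}|\le\alpha$.*

*(b) Let $B_j=a+h[j,j+1)$, $p_j=\nu_0(B_j)$ and $N\le n$. Suppose $\nu_1(B_j)\le p_{j+1}$ for $0\le j<N$. Then*
$$
\sqrt{p(J)}-\sqrt{p(J+L)}\le\alpha L+\beta\sqrt\ell\tag{7}
$$
*whenever $L\ge1$ and $J\subset\{0,\dots,N-L\}$ is a union of at most $\ell$ integer intervals.*

*Proof.* We use the relative VC inequality (Boucheron et al., 2005, Theorem 5.1). If a class of events induces at most $s$ patterns on any $2n'$ points, the empirical law of $n'$ independent units satisfies
$$
\Pr\Big\{\sup_E|\sqrt{\mathbb P(E)}-\sqrt{P(E)}|>t\Big\}\le8s\,e^{-n't^2/4}.\tag{8}
$$

Fix $D$ and consider configurations with $m,m'\in\mathcal M_D$. On at most $2n$ units, record the indicators of
$$
x\in A,\qquad U-iT\in B_j,\qquad U'-iT\in B_j\qquad(0\le i,j\le n).
$$
These are determined by a bounded number of sets from (C1), evaluated at $O(n^3)$ points. By Sauer's lemma there are at most $n^{CD}$ such arrays.

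The admissible sets depend only on the training array. Over all configurations they therefore form a collection of at most $n^{CD}$ sets, and this collection is independent of the testing half. Conditionally on the training half, the events $E,E'$ induce at most $n^{CD}$ patterns. The training events $\{x\in A,U\in B_J\}$, with $J$ a union of $\ell$ intervals, induce at most $n^{C(D+\ell)}$ patterns.

Apply (8) and take a union bound over $D,\ell\le n$. With probability at least $1-1/n$, the square-root deviations are at most $\frac12\max\{\tau(m),\tau(m')\}$ for all testing events. For training events they are at most this quantity plus $C(\ell\log n/n)^{1/2}$.

Write $H=H(P,P^*)$ and $\tau^*=\tau(m^*)$. Replacing $P$ by $P^*$ changes the square root of the probability of any event for one unit by at most $\sqrt2H$. By (P1),
$$
\mathcal D(m,m^*)\le\tau(m)+\tau^*+3H\quad\text{for all }m .
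$$
So the criterion (4) at $m^*$ is at most $3\tau^*+3H$. It follows that
$$
2\tau(\widehat m)+\mathcal D(m^*,\widehat m)\le4\tau^*+3H .
$$
For the pair $(m^*,\widehat m)$, (P2) gives $P^*(E)=\nu_i(B_J)$ and $P^*(E')=\nu_{i+1}(B_J)$. Hence, for every admissible $J$,
$$
|\sqrt{\nu_i(B_J)}-\sqrt{\nu_{i+1}(B_J)}|\le\alpha_0:=5\tau^*+6H .\tag{9}
$$
Taking $J=\{0\}$ proves (a).

For (b), let $\widehat J=\widehat J_{N,L,\ell}$. The hypothesis and (9) give
$$
\sqrt{p(\widehat J+t)}-\sqrt{p(\widehat J+t+1)}\le\alpha_0\qquad(0\le t<L).
$$
Summing over $t$ yields $\sqrt{p(\widehat J)}-\sqrt{p(\widehat J+L)}\le\alpha_0L$. Since $\widehat J$ maximizes (3), the same difference for any competing $J$ exceeds this bound by at most four training deviations. These total at most $C\alpha_0+C(\ell\log n/n)^{1/2}$. ∎

**Lemma 2.** *Let $n^{-1/2}\le\beta\le\alpha$ and $N\le n$. Suppose $p_0\ge\dots\ge p_N\ge0$ have sum at most one and satisfy (7). Then*
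$$
\sum_{j<N}(\sqrt{p_j}-\sqrt{p_{j+1}})^2\le C(\log n)^2(\alpha^2+\alpha\beta^{2/3}).\tag{10}
$$
*Put $d_j=p_j-p_{j+1}$. Suppose also that a nonnegative sequence $(e_j)$, constant on each of $K$ integer intervals, satisfies*
$$
e_j\le d_j\le12(e_j+n^{-2}).\tag{11}
$$
*Then (10) also holds with $\beta\sqrt K$ in place of $\beta^{2/3}$.*

*Proof.* The terms with $p_j\le1/n$ sum to at most $1/n\le\alpha^2$. Divide the other indices into $O(\log n)$ levels $\lambda/2<p_j\le\lambda$, with dyadic $\lambda\ge1/n$. By (7), the last index of each level contributes at most $4\alpha^2$. The remaining indices of the level form an interval $I$, with
$$
|I|\le2/\lambda,\qquad\sum_Id_j\le\lambda .
$$
They contribute at most $\sum_Id_j^2/\lambda$.

Fix $L\ge1$ and cut $I$ into consecutive blocks of length $L$, the last possibly shorter. Let $G_b$ be the sum of $d_j$ over block $b$. Since $d_j\ge0$, we have $\sum_Id_j^2\le\sum_bG_b^2$. Applying (7) to one block with shift one gives
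$$
G_b^2/\lambda\le C\alpha^2L .
$$
We use this bound for the at most three blocks that do not have two full neighbors. Call the other blocks interior.

Take $u$ interior blocks forming at most $\ell$ runs, and let $J$ be the union of their predecessors. Then $J+2L$ is the union of their successors. By monotonicity and (7),
$$
L\sum G_b\le p(J)-p(J+2L)\le2(\lambda Lu)^{1/2}(2\alpha L+\beta\sqrt\ell).
$$
Thus the mean $\bar G$ over these blocks satisfies
$$
\bar G^2/\lambda\le C(\alpha^2L+\beta^2\ell/L)/u .\tag{12}
$$

Let $G_{(u)}$ be the $u$th largest interior value, and apply (12) with $\ell=u$. We also have $G_{(u)}\le\lambda/u$ and $uL\le2/\lambda$, so $G_{(u)}^2/\lambda\le2/(Lu^3)$. Together,
$$
G_{(u)}^2/\lambda\le C\alpha^2L/u+C\min(\beta^2,u^{-3})/L .
$$
The sum over $u$ is at most $C(\alpha^2L\log n+\beta^{4/3}/L)$. Choose $L=\lceil\beta^{2/3}/\alpha\rceil$ and sum over levels to obtain (10).

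Under (11), $\sum_Id_j^2/\lambda\le C\sum_Ie_j^2/\lambda+Cn^{-2}$. The block sums of $(e_j)$ are at most $G_b$, and they are constant on at most $2K+1$ runs of blocks. Break ties from left to right. The $u$ largest interior sums then occupy at most $2K+1$ runs. By (12), the level contributes at most $C\log n\,(\alpha^2L+\beta^2K/L)$. Choose $L=\lceil\beta\sqrt K/\alpha\rceil$. ∎

When $k<\infty$, we will verify (11) with $K\le Ck\log n$. With $\alpha$ and $\beta$ from Lemma 1, the two bounds of Lemma 2 then combine to give
$$
\sum_{j<N}(\sqrt{p_j}-\sqrt{p_{j+1}})^2\le C(\log n)^4r .\tag{13}
$$
When $k=\infty$, (13) follows from (10) alone.

**Lemma 3.** *Assume Model I with $M\le n$ and the event of Lemma 1. Write $\varphi=\sqrt f$. Let $\mathcal T$ be an interval contained in $[t,\infty)$ or $(-\infty,-t]$. Let $B^+$ and $B^-$ be intervals of length at least $w$, contained in a common interval of length less than $t$. If $\inf_{B^+}\varphi-\sup_{B^-}\varphi\ge z>0$, then*
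$$
\Pr(T\in\mathcal T)\,wz^2\le C_M\alpha^2 .
$$

*Proof.* Put $c^+=\inf_{B^+}\varphi$ and $c^-=\sup_{B^-}\varphi$. For $T\in\mathcal T$, the intervals $B^++iT$ and $B^-+iT$, $0\le i\le M$, alternate along the line. For some $1\le i\le M$,
$$
B^++iT\subset\{\varphi\le c^+-z/3\}\quad\text{or}\quad B^-+iT\subset\{\varphi\ge c^-+z/3\}.
$$
Otherwise $\varphi$ would alternate between high and low values at $2M+2$ points. That is impossible, because an interval of monotonicity contains at most two of these points.

Each of the $2M$ displayed conditions holds on a union of at most $M$ intervals of values of $T$. So one condition holds throughout an interval $\mathcal T'\subset\mathcal T$ with $\Pr(T\in\mathcal T')\ge\Pr(T\in\mathcal T)/(2M^2)$. For this interval and the corresponding $B=B^\pm$,
$$
\{\Pr(T\in\mathcal T')\,w\}^{1/2}z/3\le|\sqrt{\nu_0(B)}-\sqrt{\nu_i(B)}|\le M\alpha ,
$$
by Lemma 1(a). ∎

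For the lower bound, fix $k\le n^{1/3}$ and put $w=k^2/n$, so that $kw\le1$. Let $t_1,\dots,t_k$ be independent, with $t_j$ uniform on $[1+(j-1)w,\,1+jw]$. With $\phi_0$ the standard normal density, define
$$
f_{\mathbf t}(s)=\frac12\phi_0(s)+\frac1{4k}\sum_{j=1}^k\frac{1\{|s|<t_j\}}{t_j},
\qquad Q(\mathbf e)=E_{\mathbf t}\prod_{i=1}^nf_{\mathbf t}(e_i).\tag{14}
$$

**Lemma 4.** *For every $\mathbf a\in\mathbb R^n$, we have $H^2\{Q,Q(\cdot-\mathbf a)\}\le Cnk^{-3}\|\mathbf a\|^2$.*

*Proof.* Let $\pi_j$ be the posterior density of $t_j$ given $e_2,\dots,e_n$. The conditional density of $e_1$ is
$$
\bar f(s)=\frac12\phi_0(s)+\frac1{4k}\sum_j\int_{|s|}^\infty\frac{\pi_j(t)}t\,dt .
$$
It is absolutely continuous and at least $\phi_0/2$. The $\pi_j$ have disjoint supports in $[1,2]$. Hence its Fisher information satisfies
$$
I(\bar f)\le C+Ck^{-2}\sum_j\int\pi_j^2 .
$$

By Jensen's inequality, revealing the other $t_l$ can only increase $E\int\pi_j^2$. Fix them, and let $\Lambda_t$ be the density of $e_2,\dots,e_n$ when $t_j=t$. Let $\bar\Lambda$ be its prior average.

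Changing $t_j$ changes $f_{\mathbf t}$ by at most $1/(4k)$ on a set of length at most $2w$. Elsewhere the change is at most $w/(4k)$, and it vanishes outside $[-2,2]$. The $\chi^2$-divergence for one observation is therefore at most $Cw/k^2=C/n$. By convexity of $1/x$,
$$
w^{-2}\int dt\int\frac{\Lambda_t^2}{\bar\Lambda}\le w^{-1}\sup_{t,t'}\int\frac{\Lambda_t^2}{\Lambda_{t'}}\le w^{-1}(1+C/n)^{n}\le C/w .
$$
The left side is the expected squared $L^2$ norm of the posterior density given the other $t_l$. Thus $E\int\pi_j^2\le C/w$, and
$$
EI(\bar f)\le C+C/(kw)\le Cn/k^3 .
$$

The function $\sqrt Q$ is absolutely continuous on coordinate lines, and $\|\partial_i\sqrt Q\|_2^2=EI(\bar f)/4$. So it belongs to the Sobolev space $W^{1,2}(\mathbb R^n)$. It is even in each coordinate, so its partial derivatives are orthogonal in $L^2$. Therefore
$$
H^2\{Q,Q(\cdot-\mathbf a)\}\le\|\mathbf a^{\mathrm T}\nabla\sqrt Q\|_2^2=\tfrac14\|\mathbf a\|^2EI(\bar f).\qquad∎
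$$

**S2: Proofs of the main results**

*Proof of Theorem 1.* Work on the event of Lemma 1. Since the loss is at most two, we may assume $M\le n$. Fix $\delta>0$, and put
$$
\pi=\Pr(T\ge\delta)=\Pr(T\le-\delta),\qquad h=\delta/(20M),\qquad\varphi=\sqrt f .
$$
Because $c$ is a median, $P_X(|\widehat m-m^*-c|\ge\delta)\le4\pi$. Also $\mathfrak h_f(\delta)\le(20M)^2\mathfrak h_f(h)$. It therefore suffices to bound $\pi\mathfrak h_f(h)$. Let $\mathcal G$ be the union of the open $5h$-neighborhoods of the points separating the $M$ intervals of monotonicity.

*Step 1: the contribution of $s$ with $[s,s+h]\subset\mathcal G$.* Let $\Gamma$ be a component of $\mathcal G$, so that $10h\le|\Gamma|\le\delta/2$. Let $b$ be a Lebesgue median of $\varphi$ on $\Gamma$. Then $b^2\le1/h$. The contribution of $\Gamma$ is at most $4\int_\Gamma(\varphi-b)^2$. Let $z(\cdot)$ be the decreasing rearrangement of $|\varphi-b|$ on $\Gamma$.

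Suppose $z(w)>0$. One of the sets $\{\varphi\ge b+z(w)\}$ and $\{\varphi\le b-z(w)\}$ has measure at least $w/2$ in $\Gamma$. So does the opposite set, $\{\varphi\le b\}$ or $\{\varphi\ge b\}$. Each contains an interval of length at least $w/(2M)$. Lemma 3 gives $\pi wz(w)^2\le C_M\alpha^2$, and hence
$$
\pi\int_{h/n}^{|\Gamma|}z^2\le C_M\alpha^2\log n .
$$

For the remaining range, piecewise monotonicity gives
$$
\int_0^{h/n}z^2\le\frac1n+M\sup_B\int_Bf ,
$$
where $B$ ranges over intervals of length at most $h/n$. The set $\{f>1/h\}$ has at most $M$ components, each of length at most $h$. If $T\ge\delta$, one of the translates $B+iT$, $0\le i\le M$, misses this set. As in Lemma 3, a single $i$ works throughout an interval $\mathcal T'$ of probability at least $\pi/(M+1)^2$. For that interval $\nu_i(B)\le1/n$, so Lemma 1(a) gives $\nu_0(B)\le(M\alpha+n^{-1/2})^2$. Thus $\pi\int_Bf\le C_M\alpha^2$.

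There are fewer than $M$ components. The total contribution of Step 1 to $\pi\mathfrak h_f(h)$ is therefore at most $C_M\alpha^2\log n$.

*Step 2: the other values of $s$.* Here $[s,s+h]$ lies in one interval of monotonicity, at distance at least $4h$ from its ends. Consider such an interval $(u,u')$ on which $f$ is nonincreasing. Nondecreasing intervals are treated in the same way, with reflected bins and $T\le-\delta$. We may assume $u>-\infty$, since otherwise $f$ vanishes on the interval.

Put $B_j=u+h[j,j+1)$ and $y_j=\sqrt h\,\varphi(u+jh)$. Then $y_j^2\le1/j$. Let $N'$ be the largest $j\le n$ with $u+jh\le u'-3h$. The contribution of the interval to $\mathfrak h_f(h)$ is at most
$$
4\sum_{2\le j<N'}(y_j-y_{j+1})^2+4/n .\tag{15}
$$

Partition $[\delta,\infty)$ into the intervals $[2^i\delta,2^{i+1}\delta)$ with $2^i<n$, and one final half-line. One of these sets, say $\mathcal T$ with left endpoint $t$, has probability $\pi'\ge\pi/(C\log n)$. Apply Lemma 3 to $B_{j-1}$ and $B_{j'}$. It gives
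$$
\pi'(y_j-y_{j'})^2\le C_M\alpha^2\quad\text{if }2\le j<j'\le N'\text{ and }(j'-j)h\le t/2 .
$$
Put $N=N'-\lceil2t/h\rceil-1$. A bounded number of applications of this inequality bounds the total drop of $y_j$ between $\max(N,2)$ and $N'$. So the terms of (15) with $j\ge N$, multiplied by $\pi'$, sum to at most $C_M\alpha^2$. If $N\le2$, there are no other terms. This case includes the final half-line.

If $N>2$, then $h\le T<2t$ on $\mathcal T$, and $B_j+T\subset(u,u')$ for $j\le N$. Monotonicity gives
$$
\nu_1(B_j)\le p_{j+1},\qquad p_j=\pi'\int_{B_j}f .
$$
So Lemma 1(b) applies.

Suppose $k<\infty$. The differences $d_j=\pi'\int_{B_j}\{f(s)-f(s+h)\}ds$ are monotone in $j$ as long as $B_j\cup B_{j+1}$ stays in one interval of convexity or concavity. They are therefore monotone on each of $O(k)$ runs. Round them down to powers of two, and replace values below $n^{-2}$ by zero. This verifies (11) with $K\le Ck\log n$.

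Hence (13) holds. For $2\le j<N$,
$$
\sqrt{\pi'}\,(y_j-y_{j+1})\le\sqrt{p_{j-1}}-\sqrt{p_{j+1}} .
$$
So $\pi'$ times (15) is at most $C_M(\log n)^4r$. Use $\pi\le C\pi'\log n$, sum over the $M$ intervals, and add Step 1. ∎

*Proof of Theorem 2.* Work on the event of Lemma 1. By symmetry, take $\sigma=1$. Then $A$ corresponds to $\mathcal T=[2\delta,\infty)$. Put $\varphi=\sqrt{f_A}$, $B_j=\delta[j,j+1)$ and $p_j=\int_{B_j}f_A$. Each $f_x$ is nonincreasing on $(0,\infty)$, so $\nu_1(B_j)\le p_{j+1}$. Lemma 1(b) applies with $N=n$.

We verify (11) when $k<\infty$. In this case $f_A$ is a combination, with total weight at most one, of $k$ symmetric log-concave densities and one normal scale mixture. It suffices to construct a step sequence with $O(\log n)$ pieces for each component.

For a log-concave component, the bin masses $p_j$ form a nonincreasing log-concave sequence. So $d_j$ is the product of the monotone sequences $p_j$ and $1-p_{j+1}/p_j$, both in $[0,1]$. The second is set to one when $p_j=0$. Round both down to powers of two, and replace values below $n^{-2}$ by zero.

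For a normal scale mixture $g$, the function $\chi(s)=-g'(s)/s$ is nonincreasing on $(0,\infty)$. For $j\ge1$,
$$
j\chi_j\le d_j\le3j\chi_j,\qquad\chi_j=\delta\int_0^\delta\!\!\int_0^\delta\chi(j\delta+s+s')\,ds\,ds' .
$$
The sequence $\chi_j$ is nonincreasing and at most one. Round $j$ and $\chi_j$ down to powers of two, replace $\chi_j<n^{-3}$ by zero, and put $e_0=d_0$.

Thus (13) holds. Since $p_n\le1/n$, it extends to the sum over all $j\ge0$. For $s\in B_j$ with $j\ge1$,
$$
0\le\sqrt\delta\,\{\varphi(s)-\varphi(s+\delta)\}\le\sqrt{p_{j-1}}-\sqrt{p_{j+2}} .
$$
Put $z(s)=\varphi(s)-\varphi(2\delta)$. By the symmetry of $\varphi$,
$$
\mathfrak h_{f_A}(\delta)\le C(\log n)^4r+C\int_0^\delta z^2 .
$$
For $w\le\delta$ we have $\nu_1([0,w])\le wf_A(2\delta)$. Lemma 1(a) gives
$$
\Big(\int_0^wf_A\Big)^{1/2}\le\{wf_A(2\delta)\}^{1/2}+\alpha .
$$
This implies $wz(w)^2\le\alpha^2$, so $\int_{\delta/n}^\delta z^2\le\alpha^2\log n$. Taking $w=\delta/n$ and using $\delta f_A(2\delta)\le1$ also gives $\int_0^{\delta/n}z^2\le2\alpha^2+2/n$. ∎

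*Proof of Theorem 3.* We use Assouad's argument. Let $P_v$ be the law of the sample under $m_v$, averaged over a prior on the error density if there is one. Suppose $H(P_v,P_{v'})\le1/2$ whenever $v$ and $v'$ differ in one coordinate. Total variation is at most $H$. Hence, for uniform $v$, every estimate of $v$ has expected Hamming error at least $D/4$. Its error is therefore at least $D/8$ with probability at least $1/8$.

Given $\widetilde m$, choose $\widetilde v$ for which the inequality in (6) is false, if such a vertex exists. If it is also false at the true $v$, then (C2) and a union bound show that $\widetilde v$ and $v$ differ in fewer than $D/8$ coordinates. So (6) holds with average probability at least $1/8$, and hence with that probability for some $v$ and $f$. The same argument applies with $c=0$. It remains to bound the distance between neighbors.

(i) Let $\mathcal F_k$ be the family (14), with the prior described there. Conditioning on the covariates and applying Lemma 4 gives
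$$
H^2(P_v,P_{v'})\le Cnk^{-3}\cdot n\delta^2/D=Cc_1^2\le1/4
$$
for small $c_1$. The bounds on the shape number follow from (14). On $(0,\infty)$, the function $\sqrt{f_{\mathbf t}}$ is nonincreasing and has a jump of size at least $1/(16k)$ at each $t_j\ge1$. For $t\le1$, it follows that $\mathfrak h_{f_{\mathbf t}}(t)\ge kt/(16k)^2$.

(ii) For normal errors, $H^2(P_v,P_{v'})\le n\delta^2/(4D)=1/4$.

(iii) Squared Hellinger distance is subadditive over independent observations. Hence
$$
H^2(P_v,P_{v'})\le(n/D)\sup_{0\le t\le\delta}\mathfrak h_f(t)\le1/4.\qquad∎
$$

*Proof of Corollary 1.* Take $N\asymp n^{1/(s\gamma+1)}$ knots. Spline approximation gives $m^*$ with $\|m^*-m_0\|_\infty\lesssim N^{-s}$ and $D(m^*)\lesssim N\log n$. For the working law with the true error density, $H^2(P,P^*)\lesssim N^{-s\gamma}\asymp N/n$. Since $k$ is fixed, $r\lesssim N\log n/n$. Theorem 1 gives $\mathcal L_f(\widehat m-m^*-c)\lesssim\rho_n^\gamma$. For large $n$, $\|m^*-m_0\|_\infty\le\rho_n/2$. Take $\delta=t\rho_n/2$ in (2). ∎

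*Proof of Corollary 2.* Here $k=1$ and $r\lesssim1/n$. Put $u=\widehat\theta-\theta$ and $u_\perp=(I-ww^{\mathrm T})u$. Theorem 2 gives $\mathfrak h_{f_A}(\delta)\lesssim(\log n)^5/n$ for $A=\{u^{\mathrm T}x\ge\delta\}$.

First let $\delta=\min(\|u\|,1/2)$, assumed positive. Then $P_X(A\cap\{|w^{\mathrm T}x|\le2\})\ge1/10$, so $\int_0^\delta f_A\gtrsim\delta$. Comparing the masses of $(0,\infty)$ and $(\delta,\infty)$ gives $\mathfrak h_{f_A}(\delta)\gtrsim\delta^2$. This proves the first bound.

Next let $\delta=\min(\|u_\perp\|,1/2)$, again assumed positive. The set $A$ contains
$$
\{(u^{\mathrm T}w)(w^{\mathrm T}x)\ge0,\ \ |w^{\mathrm T}x|\le\delta,\ \ u_\perp^{\mathrm T}x\ge\|u_\perp\|\},
$$
which has probability of order $\delta$. On this set, the conditional probability of $\varepsilon\in[0,\delta]$ exceeds that of $\varepsilon\in[\delta,2\delta]$ by at least $1/6$. Elsewhere the difference is nonnegative. Let $p_0$ and $p_1$ be the masses of these two intervals under $f_A$. Then $p_0-p_1\gtrsim\delta$, while $p_0\le\Pr(0\le\varepsilon\le\delta)\lesssim\delta\log(1/\delta)$. Therefore
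$$
\mathfrak h_{f_A}(\delta)\ge(\sqrt{p_0}-\sqrt{p_1})^2\gtrsim\delta/\log(1/\delta),
$$
which proves the second bound. ∎
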